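\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Control of Graph Symmetric Systems via Projection onto a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal controller of a network can inherit the symmetry of its dynamics. Yang, Gama, Sojoudi and Matni showed that if an orthonormal eigenbasis of a graph matrix diagonalizes the dynamics and cost of a linear quadratic problem, then it also diagonalizes an optimal system response. Their proof starts from an optimum whose existence is taken from Riccati theory. We give a short, self-contained proof in which one inequality yields both structure and existence. In each graph frequency, we project the input response onto the line spanned by the state response. The coefficient of this projection is a stabilizing static gain, and using it does not increase the cost. It follows that every optimum is graph symmetric and is realized by a static controller. It also follows that an optimum exists exactly when the system is stabilizable and the cost penalizes every mode on the unit circle. The only tools are the Pythagorean theorem, a geometric series, and the extreme value theorem in one variable.
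\end{abstract}

\section{Introduction}\label{sec:intro}

A centralized optimal controller can be run over a network if it has an implementation by message passing. \citet{yang2022} identified a class of problems with this property, namely linear quadratic regulator (LQR) problems for \emph{graph symmetric systems}. Their main result (Theorem~2 of that paper) is stated in the language of System Level Synthesis (SLS) \citep{anderson2019}. It asserts that some globally optimal system response, and hence its controller, is diagonalized by the eigenvectors of the graph.

This assertion has two halves: the minimum is attained, and it is attained at a diagonal response. Yang et al.\ prove the second half by deleting the off-diagonal entries of a given optimum and then checking feasibility and cost. That step is short, but it needs the first half as an input. The first half is not automatic. The variables range over rational transfer matrices, which form an incomplete space, and some feasible instances have no optimum. The usual remedy is the existence theory for the algebraic Riccati equation.

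\emph{Contributions:} We prove both halves with one inequality, for scalar subsystems and weights $Q\succeq0$, $R\succ0$ as in \citet{yang2022}. The inequality compares an arbitrary feasible response with a static graph symmetric controller, so no optimum is needed at the outset. It takes about as much work as the deletion step alone, and it reduces existence to minimizing a function on an interval. The simplification is thus that Riccati theory drops out altogether: there is no equation to solve, no stabilizing root to select, and no completion of squares. The proof covers every instance that has an optimum.

\emph{Related work:} Decoupling an LQR problem in a common eigenbasis is a standard technique. It is used by \citet{bamieh2002} for spatially invariant systems and by \citet{gao2022} for continuous-time systems coupled through a graph. Both works solve the decoupled problems through Riccati equations. Symmetry can also be exploited through invariance and convexity, as in \citet{cogill2008}. Like deletion, such arguments transfer structure to a solution and leave its existence to be shown separately. Static optimality, and the existence condition that we obtain, are classical in LQR theory \citep{zhou1996}. We claim no novelty for these conclusions, only a simpler route to them.

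The closest precedent for our argument is the semidefinite programming approach to LQR \citep{balakrishnan2003,cohen2018}, from which we take the idea of regressing the input on the state. In particular, \citet[\S4.2]{cohen2018} extract the gain $\Sigma_{ux}\Sigma_{xx}^{-1}$ from a feasible state--input covariance $\Sigma$. They show that it is stabilizing and no more costly, using a Schur complement, an eigenvector argument, and an iterated Lyapunov inequality. We apply the regression separately to each row of the system response in the graph eigenbasis. The resulting gain is then graph symmetric by construction, and those three steps collapse to a scalar inequality.

\emph{Notation:} Transfer matrices are set in boldface. We write $\RH$ for the proper real-rational ones with all poles in the open unit disk, and $\frac1z\RH$ for those that are also strictly proper. For $\mathbf F=\sum_{t\ge0}F[t]z^{-t}$ and $\mathbf G=\sum_{t\ge0}G[t]z^{-t}$ in $\RH$, the real inner product $\langle\mathbf F,\mathbf G\rangle=\sum_{t\ge0}\tr(F[t]G[t]^\top)$ defines the $\mathcal H_2$ norm $\|\cdot\|$.

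\section{The LQR Problem under Graph Symmetry}\label{sec:LQR}

We work with $N$ scalar subsystems whose joint state and input $x(t),u(t)\in\mathbb R^N$ obey
\begin{equation}\label{eq:dynamics}
x(t+1)=Ax(t)+Bu(t)+w(t),
\end{equation}
where $w$ is white noise with identity covariance. The stage cost is $x^\top Qx+u^\top Ru$, with $Q\succeq0$ and $R\succ0$. The communication graph is described by a real symmetric matrix $S=V\diag(\lambda_i)V^\top$, such as its Laplacian. The orthogonal matrix $V$ is fixed, and its columns are $v_1,\dots,v_N$.

\begin{definition}[Graph symmetry]
A matrix or transfer matrix $M$ is \emph{graph symmetric} if $V^\top MV$ is diagonal.
\end{definition}

Our standing hypothesis is Assumption~1 of \citet{yang2022}.\footnote{The last line of their assumption calls $V^\top QV$ and $V^\top RV$ symmetric. The rest of the assumption, and their proof, take these matrices to be diagonal.}

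\begin{assumption}\label{as:gs}
The dynamics and cost matrices are graph symmetric:
\[
A=V\diag(a_i)V^\top,\quad B=V\diag(b_i)V^\top,\quad Q=V\diag(q_i)V^\top,\quad R=V\diag(r_i)V^\top,
\]
where $a_i,b_i\in\mathbb R$, $q_i\ge0$ and $r_i>0$.
\end{assumption}

The eigenvalues of $S$ may repeat, $A$ may be unstable, and $B$ and $Q$ may be singular.

\section{Optimal Graph Symmetric Controller via Projection}\label{sec:main}

\subsection{Background: System Responses}

In SLS, the design variables are the closed-loop maps $\bPhi_x$ and $\bPhi_u$ from the disturbance to the state and input of \eqref{eq:dynamics}. The associated controller is $\mathbf K=\bPhi_u\bPhi_x^{-1}$. The theorem of Yang et al.\ concerns the LQR problem in the form
\begin{equation}\label{eq:sls}
\begin{aligned}
\underset{\bPhi_x,\bPhi_u}{\text{minimize}}\quad & J(\bPhi_x,\bPhi_u):=\|Q^{1/2}\bPhi_x\|^2+\|R^{1/2}\bPhi_u\|^2\\
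\text{s.t.}\quad & (zI-A)\bPhi_x-B\bPhi_u=I,\qquad \bPhi_x,\bPhi_u\in\tfrac1z\RH .
\end{aligned}
\end{equation}
We work directly with \eqref{eq:sls} and need no result from SLS theory.

\subsection{Structure and Existence of the Optimal Response}

A static controller $K=V\diag(k_i)V^\top$ is stabilizing when each gain $k_i$ lies in the set
\[
\mathcal K_i:=\{k\in\mathbb R:\ |a_i+b_ik|<1\}.
\]
Its system response is
\begin{equation}\label{eq:static}
\bPhi_x=V\diag\Big(\frac{1}{z-a_i-b_ik_i}\Big)V^\top,\qquad
\bPhi_u=V\diag\Big(\frac{k_i}{z-a_i-b_ik_i}\Big)V^\top .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:gs}, the following hold for problem \eqref{eq:sls}.
\begin{enumerate}
\item Every global optimum has the form \eqref{eq:static} with $k_i\in\mathcal K_i$. In particular, $V$ diagonalizes both optimal responses and the optimal controller $\bPhi_u\bPhi_x^{-1}=V\diag(k_i)V^\top$.
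\item A global optimum exists provided that, for every $i$,
\begin{equation}\label{eq:wellposed}
b_i\ne0\ \text{ if }|a_i|\ge1,\qquad\text{and}\qquad q_i>0\ \text{ if }|a_i|=1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In terms of the rows $\bx_i=v_i^\top\bPhi_x$ and $\bu_i=v_i^\top\bPhi_u$, the cost and the affine constraint read
\begin{equation}\label{eq:rows}
J=\sum_{i=1}^N\big(q_i\|\bx_i\|^2+r_i\|\bu_i\|^2\big),\qquad z\bx_i=v_i^\top+a_i\bx_i+b_i\bu_i .
\end{equation}
For any gains $k_i\in\mathcal K_i$, the response \eqref{eq:static} has rows $\bx_i=v_i^\top/(z-a_i-b_ik_i)$ and $\bu_i=k_i\bx_i$. It is therefore feasible, and summing a geometric series gives its cost as $\sum_if_i(k_i)$, where
\[
f_i(k):=\frac{q_i+r_ik^2}{1-(a_i+b_ik)^2}.
\]

\emph{The inequality.} Take any feasible response. Multiplication by $z$ preserves the norm of $\bx_i$, and the constant $v_i^\top$ is orthogonal to the strictly proper $a_i\bx_i+b_i\bu_i$. So \eqref{eq:rows} gives
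\[
\|\bx_i\|^2=1+\|a_i\bx_i+b_i\bu_i\|^2 .
\]
In particular $\bx_i\neq0$. Let $k_i\bx_i$ be the orthogonal projection of $\bu_i$ onto the line $\mathbb R\bx_i$. The projection of $a_i\bx_i+b_i\bu_i$ is then $(a_i+b_ik_i)\bx_i$. Since projection does not increase norms,
\[
\|\bx_i\|^2\ge1+(a_i+b_ik_i)^2\|\bx_i\|^2 .
\]
This forces $k_i\in\mathcal K_i$ and $\|\bx_i\|^2\ge1/(1-(a_i+b_ik_i)^2)$. Hence
\begin{equation}\label{eq:key}
q_i\|\bx_i\|^2+r_i\|\bu_i\|^2\ \ge\ (q_i+r_ik_i^2)\|\bx_i\|^2\ \ge\ f_i(k_i).
\end{equation}
Summing over $i$, the given response costs at least as much as \eqref{eq:static} with these gains.

\emph{Part 1.} At an optimum, \eqref{eq:key} must hold with equality for every $i$. As $r_i>0$, the row $\bu_i$ has the same norm as its projection, so $\bu_i=k_i\bx_i$. Substituting into \eqref{eq:rows} gives \eqref{eq:static}.

\emph{Part 2.} By \eqref{eq:key}, the response \eqref{eq:static} is a global optimum whenever each $k_i$ minimizes $f_i$ over $\mathcal K_i$. Condition \eqref{eq:wellposed} provides such minimizers. If $b_i=0$, then $|a_i|<1$ and $k_i=0$ is one. If $b_i\ne0$, then $\mathcal K_i$ is a nonempty bounded open interval, and the denominator of $f_i$ vanishes at its endpoints. The numerator could vanish at an endpoint only if $q_i=0$ and that endpoint were $0$, that is, $|a_i|=1$. This is excluded by \eqref{eq:wellposed}. The continuous function $f_i$ thus tends to $+\infty$ at both endpoints, and so attains its minimum.
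\end{proof}

\begin{remark}
Theorem~2 of \citet{yang2022} carries no explicit hypothesis for existence, and must be read as applying to instances that have an optimum. For example, $A=B=R=I$ with $Q=S$ a graph Laplacian satisfies Assumption~\ref{as:gs} and is feasible, but its infimum is not attained. This follows from Appendix~\ref{app:necessity}, where we show that \eqref{eq:wellposed} is also necessary for existence. Theorem~\ref{thm:main} therefore gives their conclusion in every case in which it is true, and gives it for all optima.
\end{remark}

The message passing implementation follows by the usual interpolation argument of graph signal processing \citep{sandryhaila2013}.

\begin{corollary}
Let Assumption~\ref{as:gs} and \eqref{eq:wellposed} hold, and let $S$ have distinct eigenvalues. Then every optimal controller is a graph filter $\sum_{m=0}^{N-1}h_mS^m$ with real taps $h_m$, and its responses are graph filters with taps in $\frac1z\RH$.
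\end{corollary}

\begin{proof}
Each projector $v_iv_i^\top=\prod_{j\ne i}(S-\lambda_jI)/(\lambda_i-\lambda_j)$ is a real polynomial in $S$ of degree $N-1$. By Theorem~\ref{thm:main}, the controller and the responses are linear combinations of these projectors, with coefficients in $\mathbb R$ and in $\frac1z\RH$ respectively.
\end{proof}

\section{Conclusion}

For graph symmetric dynamics and costs, one projection per graph frequency reduces the LQR problem over system responses to $N$ minimizations in one real variable. This proves the structure theorem of \citet{yang2022} and settles when the optimum exists, without Riccati theory. The argument relies on each graph frequency carrying a scalar state, as it does in their model. We have not revisited their results on localized approximations of the optimal controller.

\begin{thebibliography}{9}

\bibitem[Anderson et~al.(2019)]{anderson2019}
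J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni.
System level synthesis.
\emph{Annual Reviews in Control}, 47:364--393, 2019.

\bibitem[Balakrishnan and Vandenberghe(2003)]{balakrishnan2003}
V.~Balakrishnan and L.~Vandenberghe.
Semidefinite programming duality and linear time-invariant systems.
\emph{IEEE Transactions on Automatic Control}, 48(1):30--41, 2003.

\bibitem[Bamieh et~al.(2002)]{bamieh2002}
B.~Bamieh, F.~Paganini, and M.~A. Dahleh.
Distributed control of spatially invariant systems.
\emph{IEEE Transactions on Automatic Control}, 47(7):1091--1107, 2002.

\bibitem[Cogill et~al.(2008)]{cogill2008}
R.~Cogill, S.~Lall, and P.~A. Parrilo.
Structured semidefinite programs for the control of symmetric systems.
\emph{Automatica}, 44:1411--1417, 2008.

\bibitem[Cohen et~al.(2018)]{cohen2018}
A.~Cohen, A.~Hassidim, T.~Koren, N.~Lazic, Y.~Mansour, and K.~Talwar.
Online linear quadratic control.
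In \emph{International Conference on Machine Learning}, 2018. arXiv:1806.07104.

\bibitem[Gao and Mahajan(2022)]{gao2022}
S.~Gao and A.~Mahajan.
Optimal control of network-coupled subsystems: Spectral decomposition and low-dimensional solutions.
\emph{IEEE Transactions on Control of Network Systems}, 9(2):657--669, 2022.

\bibitem[Sandryhaila and Moura(2013)]{sandryhaila2013}
A.~Sandryhaila and J.~M.~F. Moura.
Discrete signal processing on graphs.
\emph{IEEE Transactions on Signal Processing}, 61(7):1644--1656, 2013.

\bibitem[Yang et~al.(2022)]{yang2022}
F.~Yang, F.~Gama, S.~Sojoudi, and N.~Matni.
Distributed optimal control of graph symmetric systems via graph filters.
arXiv:2210.15847, 2022.

\bibitem[Zhou et~al.(1996)]{zhou1996}
K.~Zhou, J.~C. Doyle, and K.~Glover.
\emph{Robust and Optimal Control}.
Prentice Hall, 1996.

\end{thebibliography}

\appendix
\section{The Existence Condition Is Necessary}\label{app:necessity}

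The following converse is not used in the proof of Theorem~\ref{thm:main}. It shows that the hypothesis of Part~2 cannot be weakened.

\begin{proposition}
Under Assumption~\ref{as:gs}, if \eqref{eq:sls} has a global optimum, then \eqref{eq:wellposed} holds for every $i$.
\end{proposition}

\begin{proof}
By Part~1 of Theorem~\ref{thm:main}, the optimum has the form \eqref{eq:static} and costs $\sum_if_i(k_i)$. The gains can be varied independently, so each $f_i$ attains its minimum over $\mathcal K_i$. In particular $\mathcal K_i$ is nonempty, which is the first half of \eqref{eq:wellposed}.

Suppose now that $|a_i|=1$ and $q_i=0$. Then $b_i\ne0$, and $0$ is an endpoint of the open interval $\mathcal K_i$. On this interval,
\[
0<f_i(k)=\frac{-r_ik}{b_i(2a_i+b_ik)}\longrightarrow0\qquad\text{as }k\to0 .
\]
So $f_i$ has no minimizer, a contradiction.
\end{proof}

\end{document}
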